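\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}

\title{Sparse Matrix Multiplication Exponent 0.5\\ in the Supported CONGEST Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider sparse matrix multiplication when machines can communicate only along the entries of the matrices. There is one machine per index and one link per input entry or requested output entry. Each link carries $O(\log n)$ bits per round, and the sparsity structure is known in advance.

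Gupta, Suomela, and Vahidi (2026) showed that $O(d^{3/2})$ messages per machine suffice if all pairs of machines can communicate. They assume six sparsity conditions: at most $d$ entries in each row and in each column of both inputs and of the requested output.

We show that all-to-all links are unnecessary: under the same conditions, a deterministic algorithm takes $O(\sqrt d)$ rounds over any semiring. Moreover, two of the six conditions give $O(\sqrt d\log^2\Delta)$ rounds, where $\Delta$ is the maximum degree, provided that they are \emph{chained}. For example, it is enough that one of the three matrices is uniformly sparse, or that both inputs are row-sparse. The same bound holds for arboricity $d$. For classical multiplication algorithms, and for arbitrary algorithms that list edge-labeled triangles, we show that $\Omega(\sqrt d)$ rounds are needed in the worst case, and $\Omega(d)$ rounds if no two conditions are chained.
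\end{abstract}

\section{Introduction}

A sparse matrix often describes the very network that stores it. The entry $A_{ij}$ is the weight of a link between machines $i$ and $j$, and an entry of a product aggregates over paths of two links. Finding the cheapest two-hop alternative to every link, for example, is a matrix product of which only a sparse part is requested.

Suppose that $A$, $B$, and the requested part of $X=AB$ have at most $d$ entries in each row and column, at known positions. The obvious algorithm exchanges $O(d^2)$ messages per machine. Gupta, Suomela, and Vahidi~\cite{GSV} recently reduced this to $O(d^{3/2})$, improving on~\cite{GHKSS,GKSSV}. They work in the low-bandwidth model, where any two machines can communicate, and their algorithm uses this freedom: it groups requested entries into clusters and ships each cluster to a team of $\sqrt d$ helpers, chosen by identifier.

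A machine that is restricted to the $O(d)$ links given by its own entries has just enough capacity to move $d^{3/2}$ messages in $\sqrt d$ rounds. However, it can no longer choose its partners. This leads to our question:
\begin{quote}
Does the factor-$\sqrt d$ saving survive if the machines can talk only along the entries of the matrices?
\end{quote}

The natural setting for this question is the supported CONGEST model~\cite{SS,FKRS}:
\begin{itemize}
  \item There is one machine for each row index $i\in I$, middle index $j\in J$, and column index $k\in K$.
  \item Three masks mark the allowed entries $A_{ij}$ and $B_{jk}$ and the requested entries $X_{ik}$. Each marked position is a link between its two indices, and there are no other links.
  \item Each link carries $O(1)$ words per round.
  \item The masks are public, and the values arrive at runtime.
\end{itemize}
Here the obvious algorithm takes $O(d)$ rounds. We give a short algorithm that takes \textbf{\boldmath $O(\sqrt d)$ rounds} over any semiring (Theorem~\ref{thm:uniform}). It implies the $O(d^{3/2})$ bound of~\cite{GSV}, and it needs no clusters.

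In this model a machine with more entries also has more links, so we can ask how much sparsity is needed at all. Write $I\to J$ if every $i\in I$ has at most $d$ links to $J$, that is, if $A$ is row-sparse, and similarly for the other five ordered pairs of index sets. Call two conditions \emph{chained} if one arrow ends where the other starts. We prove that \textbf{\boldmath any two chained conditions give $O(\sqrt d\log^2\Delta)$ rounds}, where $\Delta$ is the maximum degree of the network (Theorem~\ref{thm:chained}). This covers the following cases:
\begin{itemize}
  \item One mask is uniformly sparse and the other two are arbitrary. Examples are a sparse matrix times a dense one, and a sparse sample of a dense product.
  \item Both inputs are row-sparse and the output mask is arbitrary.
  \item The network has arboricity $O(d)$ (Corollary~\ref{cor:arb}).
\end{itemize}

Chaining is the right criterion. Call an algorithm \emph{classical} if it forms the products $A_{ij}B_{jk}$ and sends only entries and partial sums, as ours do. Without a chained pair, classical algorithms need $\Omega(d)$ rounds in the worst case, and even with all six conditions they need $\Omega(\sqrt d)$ rounds (Theorem~\ref{thm:lower}). Thus, for classical algorithms, a row-sparse matrix times a row-sparse matrix has exponent $1/2$, while a row-sparse matrix times a column-sparse matrix has exponent $1$. All our bounds also apply to listing triangles together with their edge labels, and for that problem the lower bounds hold for arbitrary algorithms.

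Finally, the support is only a one-time cost. In the ordinary CONGEST model, $r$ products with the same unknown masks take $O((d+r\sqrt d)\log^2 n)$ rounds with high probability, again given two chained conditions or arboricity $d$ (Theorem~\ref{thm:setup}).

\paragraph{Open questions for future work.}
We do not know whether the logarithmic factors in Theorem~\ref{thm:chained} are necessary, or whether that bound can be made independent of $\Delta$. Our lower bounds use instances in which $n$ is much larger than $d$, and for multiplication they say nothing about algorithms that exploit cancellation. It would also be interesting to find the exponent, as a function of $\Delta$, for listing labeled cliques on four or more nodes.

\paragraph{Overview of prior work and the new results.}
Table~\ref{tab:results} lists our bounds. To our knowledge, no earlier CONGEST algorithm for these problems runs in $d^{1-\Omega(1)}$ rounds when $n$ is an arbitrarily large power of $d$, even with support. For unlabeled triangle listing without support, Chang, Pettie, Saranurak, and Zhang~\cite{CPSZ} achieve $\widetilde O(n^{1/3})$ rounds. Huang, Pettie, Zhang, and Zhang~\cite{HPZZ} achieve $O(\Delta/\log n+\log\log\Delta)$ rounds, and they also treat bounded arboricity. These algorithms have to find the triangles, which the support does for us. Row-sparse, column-sparse, and bounded-degeneracy masks were studied in the low-bandwidth model in~\cite{GKSSV}. Theorem~\ref{thm:chained} does not translate directly to that model, since it gives more work to nodes of high degree.

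\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}lccc@{}}
\toprule
Assumption on the masks & Trivial & \textbf{New upper bound} & Lower bound\\
\midrule
All three uniformly sparse & $O(d)$ & $O(\sqrt d)$ & $\Omega(\sqrt d)$\\
One uniformly sparse, two arbitrary & $O(d)$ & $O(\sqrt d\log\Delta)$ & $\Omega(\sqrt d)$\\
Any two chained conditions & $O(d)$ & $O(\sqrt d\log^2\Delta)$ & $\Omega(\sqrt d)$\\
Arboricity $O(d)$ & $O(d)$ & $O(\sqrt d\log^2\Delta)$ & $\Omega(\sqrt d)$\\
At least one condition, no two chained & $O(d)$ & & $\Omega(d)$\\
\bottomrule
\end{tabular}
\caption{Rounds in the supported CONGEST model. The upper bounds are deterministic. The lower bounds (Theorem~\ref{thm:lower}) hold for classical multiplication algorithms and for all labeled listing algorithms.}
\label{tab:results}
\end{table}

We build on three earlier ideas. Splitting the middle indices among $\sqrt d$ helpers, and handling a sparse remainder directly, comes from~\cite{GSV}. Izumi and Le Gall~\cite{ILG} let a common neighbor of an edge list other triangles on that edge, by sending it a hashed sample of edges. Spreading a heavy transfer over random intermediate nodes goes back to Valiant~\cite{Valiant}. What is new here is how the helpers are selected so that every single link has a small load, even when the degrees are unbounded.

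\section{Preliminaries}

\subsection{Model and Problem Definitions}

\subparagraph{Network.}
The index sets $I,J,K$ are disjoint and have size at most $n$. The masks are sets $\bar A\subseteq I\times J$, $\bar B\subseteq J\times K$, and $\bar X\subseteq I\times K$. The network $G$ is the tripartite graph on $I\cup J\cup K$ whose edges are the marked positions. We write $\Delta\ge2$ for its maximum degree.

\subparagraph{Communication.}
In each synchronous round, a node may send $O(\log n)$ bits along each incident edge. We count only rounds. If one machine plays the three nodes with the same index, then each of its links stands for at most six edges of $G$, so our upper bounds hold in that setting too.

\subparagraph{Problem.}
The values $A_{ij}$ and $B_{jk}$ at the marked positions belong to a semiring and are known to the endpoints of their edges. Unmarked entries are zero. For each $(i,k)\in\bar X$, node $i$ has to output $X_{ik}=\sum_jA_{ij}B_{jk}$. As in~\cite{GSV}, entries and partial sums fit in one message. The products that have to be added correspond to the triangles of $G$.

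In \emph{labeled listing}, $G$ may be any graph on $O(n)$ nodes. Each edge has a label of $\lceil\log_2n\rceil$ bits, known to its endpoints. For every triangle, some node has to output its three labels, and all outputs have to be correct. Listing the triangles of a subgraph that is revealed at runtime is a special case.

\subparagraph{Sparsity conditions.}
We use $U,V,W$ for the three parts in an arbitrary order, and $u,v,w$ for their nodes. The condition $U\to V$ says that every $u\in U$ has at most $d$ neighbors in $V$. A chained pair has one of the two forms
\[
U\to V\to U \qquad\text{or}\qquad U\to V\to W.
\]
The first form says that one mask is \emph{uniformly sparse}.

\subparagraph{Supported setting.}
Except in Section~\ref{sec:setup}, all nodes know $G$. They can therefore agree without communication on any object that depends only on $G$, by taking the lexicographically first one. It is enough for us to prove that such objects exist.

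\subsection{Observations and Toolbox}

A \emph{schedule} for a set of triangles assigns to each triangle one node, its \emph{host}, which need not belong to the triangle. For each pair $(e,z)$ such that $z$ hosts a triangle containing the edge $e$, it also specifies one \emph{route}: a walk of at most three edges from an endpoint of $e$ to $z$. The \emph{congestion} is the maximum number of times that the routes traverse an edge.

All our savings come from the fact that one route serves every triangle of $z$ that contains $e$. Schedules for disjoint sets of triangles can be combined, and their congestions at most add up.

\begin{lemma}[execution]\label{lem:execute}
Given a schedule of congestion $c$ for all triangles of $G$, multiplication and labeled listing take $O(c+1)$ rounds.
\end{lemma}
\begin{proof}
Send each label or input entry along its routes. One hop of all routes takes at most $c$ rounds. This solves labeled listing.

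For multiplication, each host adds up the products of its own triangles, separately for each output edge $ik$. It sends this partial sum backwards along the route for $ik$. Nodes $i$ and $k$ add what they receive, and $k$ passes its total to $i$. Every triangle has exactly one host, so every product is counted once.
\end{proof}

\begin{lemma}[charging]\label{lem:charge}
Suppose that each triangle in a set is charged to one of its edges, and no edge is charged more than $c$ times. Then the set has a schedule of congestion at most $c$. In particular, any single sparsity condition gives congestion at most $d$.
\end{lemma}
\begin{proof}
If $xyz$ is charged to $xy$, let $x$ host it, and route $yz$ along $yx$. The other two edges already have $x$ as an endpoint. If $U\to V$ holds, charge each triangle $uvw$ to $uw$.
\end{proof}

We also use the following standard facts.

\begin{lemma}[Chernoff bounds and local lemma \cite{MU,AS}]\label{lem:prob}
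Let $Y$ be a sum of independent $0/1$ variables.
\begin{itemize}
\item If $\mathbb{E}[Y]\le\mu$, then $\Pr[Y\ge6\mu]\le2^{-6\mu}$.
\item If $\mathbb{E}[Y]\ge\mu$, then $\Pr[Y\le\mu/2]\le \mathrm{e}^{-\mu/8}$.
\end{itemize}
Consider finitely many events determined by independent variables. Suppose that each has probability at most $\pi$ and shares variables with at most $D$ events, itself included. If $\mathrm{e}\pi D\le1$, then some outcome avoids all of them.
\end{lemma}

\section{Fast Multiplication with Uniform Sparsity}

We begin with the masks of~\cite{GSV}, for which $\Delta\le2d$.

\begin{theorem}\label{thm:uniform}
Every graph of maximum degree $\Delta$ has a schedule of congestion $O(\sqrt\Delta)$ for all its triangles. Hence, if all three masks are uniformly sparse, multiplication over any semiring takes $O(\sqrt d)$ deterministic rounds in the supported CONGEST model.
\end{theorem}

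By the redistribution lemma \cite[Lemma~3]{GSV}, the low-bandwidth model can put the inputs in place, and can simulate one round on this network, in $O(d)$ rounds. So Theorem~\ref{thm:uniform} implies the $O(d^{3/2})$ bound in that model.

\subsection{Overview}

We color the nodes with about $\sqrt\Delta$ colors. Every node tells each neighbor $z$ about its edges to nodes of the same color as $z$. If $z$ is a common neighbor of an edge $xy$, it then lacks only the value of $xy$ to handle \emph{all} triangles $xyw$ in which $w$ has its color. It remains to decide who receives these values, and a maximal packing of triangles does this without overloading any link.

\subsection{Proof of Theorem~\ref{thm:uniform}}

\paragraph{Step 1. Color the nodes.}
Let $q=\lceil\sqrt\Delta\rceil$, and give each node $x$ an independent uniform color $h(x)\in\{1,\dots,q\}$. The event that a given node has at least $6q$ neighbors of a given color has probability at most $2^{-6q}$. It shares variables with at most $\Delta^2q\le q^5$ such events. As $\mathrm{e}q^52^{-6q}\le1$, Lemma~\ref{lem:prob} gives a coloring in which every node has fewer than $6q$ neighbors of each color.

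\paragraph{Step 2. Choose the hosts.}
For an edge $xy$ and a color $c$, the \emph{page} $(xy,c)$ is the set of triangles $xyw$ with $h(w)=c$. Every triangle lies in three pages, one for each of its edges. Let $\cM$ be a maximal set of triangles of which no two lie in a common page. An edge has $q$ pages, so it belongs to at most $q$ triangles of $\cM$.

By maximality, every triangle shares a page with a member of $\cM$, possibly itself. Name the triangle $xyw$ and the member $xyz$, so that $h(z)=h(w)$. Let $z$ host $xyw$.

\paragraph{Step 3. Route the edges.}
Route $xy$ and $xw$ along $xz$, and route $yw$ along $yz$. In the resulting schedule, a link from any node $x$ to a neighbor $z$ carries two kinds of routes:
\begin{itemize}
\item edges $xw$ with $h(w)=h(z)$, of which there are fewer than $6q$;
\item edges $xy$ with $xyz\in\cM$, of which there are at most $q$.
\end{itemize}
Counting both directions, the congestion is less than $14q$. Lemma~\ref{lem:execute} completes the proof. \qed

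\section{Fast Multiplication with Two Chained Conditions}\label{sec:chained}

We now prove our main result.

\begin{theorem}\label{thm:chained}
The triangles of $G$ have a schedule of congestion $O(\sqrt d\log\Delta)$ if $U\to V\to U$ holds, and of congestion $O(\sqrt d\log^2\Delta)$ if $U\to V\to W$ holds. Multiplication over any semiring and labeled listing take this many deterministic rounds in the supported CONGEST model.
\end{theorem}

\subsection{Overview}

In a triangle $uvw$, we call $uv$ the \emph{base}, $w$ the \emph{apex}, and $uw$ and $vw$ the \emph{sides}. The previous proof used the pages of all three edges. Now an apex can have any number of neighbors in both other parts, so we use only the pages of bases, with other apexes as hosts. The difficulty is that many bases may compete for a few popular apexes.

The remedy is that popular apexes, being few, need fewer colors. Fewer colors mean fewer pages, and hence fewer copies of each base. For $U\to V\to U$ this argument applies at both ends of a base, and a halving procedure suffices.

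For $U\to V\to W$ it applies only at $u$. With few colors, $v$ has to send a large color class to each host. We therefore let $v$ serve only a random subset of its neighbors, and we spread each of these large transfers over many routes of length at most three.

\paragraph{Parameters.}
We may assume that $d\le\Delta$. Let $q$ be the least power of two with $q^2\ge d$. Let $\ell$ be the least power of two with $\ell\ge C\log_2\Delta$, where $C$ is a large constant. If $q\le\ell$, then Lemma~\ref{lem:charge} gives congestion $d\le q\ell=O(\sqrt d\log\Delta)$. So assume from now on that $q>\ell$.

\begin{observation}[local counts]\label{obs:local}
Attach independent random variables to nodes, edges, and triangles. Suppose that each node has $O(\Delta^2)$ sums as in Lemma~\ref{lem:prob}, each with $\mu\ge\ell$ and each depending only on variables within the closed neighborhood of that node. Then there is an outcome in which every sum satisfies its bound, $Y\le6\mu$ or $Y\ge\mu/2$ respectively.
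\end{observation}
\begin{proof}
Sums that share a variable belong to nodes at distance at most two. Apply Lemma~\ref{lem:prob} with $D=O(\Delta^4)$ and $\pi=\mathrm{e}^{-\ell/8}$.
\end{proof}

Both constructions work in stages. A triangle is \emph{remaining} if it has no host yet.

\subsection{Proof of Theorem~\ref{thm:chained} for One Uniformly Sparse Mask}\label{sec:onemask}

Assume $U\to V\to U$, so each node of $U\cup V$ lies in at most $q^2$ bases. Call a side \emph{live} if it belongs to a remaining triangle.

\begin{lemma}[halving the sides]\label{lem:halve}
Let $2\le s\le2\Delta$ be an integer, and suppose that each node of $U\cup V$ has at most $sq$ live sides. Then we can schedule some of the remaining triangles with congestion $8q$, so that afterwards each such node has at most $sq/2$ live sides.
\end{lemma}
\begin{proof}
By Observation~\ref{obs:local} with $\mu=q$, there is a coloring $h$ of $W$ with $s$ colors in which each node of $U\cup V$ has at most $6q$ live sides leading to each color. Let the page $(uv,c)$ consist of the remaining triangles $uvw$ with $h(w)=c$.

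Process the pages one at a time. Call a side \emph{full} if it has been picked $2q$ times. If some triangle $uvz$ of the current page has a side that is not full, the page picks one such side, and $z$ hosts the whole page. We route $uv$ along the picked side. For each triangle $uvw$ of the page, we route $uw$ along $uz$ and $vw$ along $vz$.

A side $xz$ carries at most $2q$ bases. It also carries at most $6q$ sides, namely live sides $xw$ with $h(w)=h(z)$. Thus the congestion is at most $8q$.

If a triangle still remains, then both of its sides are full. A side at $x\in U\cup V$ can be picked only by a page whose base contains $x$, and there are at most $q^2s$ such pages. Hence at most $q^2s/(2q)=sq/2$ sides at $x$ are full.
\end{proof}

Start with the least power of two $s\ge1$ such that $sq\ge\Delta$, and apply Lemma~\ref{lem:halve} until $s=1$. This takes $O(\log\Delta)$ stages. Each base now lies in at most $q$ remaining triangles, and we charge them to it. The total congestion is $O(q\log\Delta)$. \qed

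\subsection{Proof of Theorem~\ref{thm:chained} for a Path of Conditions}\label{sec:path}

Assume $U\to V\to W$. Then every base $uv$ and every side $uw$ lies in at most $q^2$ triangles, while a side $vw$ may lie in many more. Set
\[
\rho=q\ell\le q^2/2.
\]
We run one stage for each $\theta=q^2/2,\,q^2/4,\,\dots,\,\rho$. At the start of stage $\theta$, every base lies in at most $2\theta$ remaining triangles, and the stage reduces this to $\theta$.

Fix a stage. Let $\cT$ be the set of triangles that remain at its start, and let $t(e)$ be the number of triangles of $\cT$ that contain the edge $e$. We do not update $\cT$ or $t$ during the stage.

\subsubsection{Step 1. Remove the light sides and form batches.}

A side $e$ is \emph{light} if $t(e)<\rho$, and \emph{heavy} otherwise. Charge each triangle of $\cT$ that has a light side to one such side. A side that is charged loses all its remaining triangles, so it is charged in only one stage. By Lemma~\ref{lem:charge}, this costs congestion at most $\rho$ over all stages together.

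Consider a base $uv$ that still lies in more than $\theta$ remaining triangles. Sort their apexes $w$ by nondecreasing $t(uw)$. Call the first $\theta$ of them the \emph{candidates} of $uv$, and the others its \emph{targets}. The candidates will host the triangles of the targets. This leaves exactly $\theta$ triangles on $uv$, as required.

The \emph{level} of $uv$ is the power of two $m$ such that $m\le\max_z t(uz)<2m$, where $z$ ranges over the candidates. Then $\rho\le m\le q^2$, and
\begin{equation}\label{eq:level}
t(uz)<2m\ \text{ for every candidate $z$},\qquad t(uw)\ge m\ \text{ for every target $w$}.
\end{equation}
The bases of one level form a \emph{batch}. We carry out Steps 2--4 separately for each batch.

\subsubsection{Step 2. Make the random choices.}

Fix the batch of level $m$, and set
\[
s=\theta q/m,\qquad \eta=\rho/m\le1.
\]
Here $s$ is the number of colors and $\eta$ is a sampling probability. Since $\theta$ and $m$ are powers of two between $\rho$ and $q^2$, the number $s$ is a power of two, and
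\begin{equation}\label{eq:params}
\ell\le s\le q^2/\ell,\qquad \eta\theta=s\ell,\qquad \eta\rho\ge\ell.
\end{equation}
Let $P(u)=\{w:t(uw)\ge m\}$. By~\eqref{eq:level}, this set contains all targets of the bases of the batch at $u$. Node $u$ lies in at most $2\theta q^2$ triangles of $\cT$, so
\begin{equation}\label{eq:popular}
|P(u)|\le2\theta q^2/m=2sq.
\end{equation}

Each heavy side $vz$ with $v\in V$ selects exactly $\rho$ triangles of $\cT$ that contain it. We call these its \emph{relays}. For a side $uz$ with $u\in U$, let $g(uz)$ be the number of relays that contain it. Now make the following independent choices:
\begin{itemize}
\item give each $w\in W$ a uniform color $h(w)\in\{1,\dots,s\}$;
\item declare each heavy side $vz$ with $v\in V$ \emph{open} with probability $\eta$;
\item declare each relay an \emph{exit} with probability $\eta$.
\end{itemize}
A triangle $uvz\in\cT$ is called open if its side $vz$ is open.

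\begin{lemma}[balanced choices]\label{lem:choices}
There is an outcome with the following properties.
\begin{enumerate}
\item[(a)] Each set $P(u)$ has at most $12q$ nodes of each color.
\item[(b)] Each $v\in V$ has at most $6q^2/s$ neighbors in $W$ of each color.
\item[(c)] Each base $uv$ of the batch has, in each color, at least $\ell/2$ candidates $z$ with $vz$ open.
\item[(d)] Each side $uz$ with $t(uz)<2m$ lies in at most $12\rho$ open triangles.
\item[(e)] Each base lies in at most $12\eta\theta$ open relays and at most $12\eta\theta$ exits. Each side $vz$ lies in at most $6\eta\rho$ exits.
\item[(f)] Each side $uz$ lies in at most $6\eta\max\{g(uz),\rho\}$ open relays. If $g(uz)>\rho$, it lies in at least $\eta g(uz)/2$ exits.
\end{enumerate}
\end{lemma}
\begin{proof}
Every count is a sum of independent $0/1$ variables. For the counts that involve openness, this is because distinct triangles on a base $uv$, or on a side $uz$, have distinct sides between $V$ and $W$.

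The expectation is at most $2q$ in (a), by~\eqref{eq:popular}, and at most $q^2/s$ in (b). In (c), the side $vz$ of each candidate is heavy, so the expectation is $\theta\eta/s=\ell$. In (d) it is at most $2m\eta=2\rho$. In (e) the expectations are at most $2\eta\theta$, $2\eta\theta$, and $\eta\rho$. In (f) both equal $\eta g(uz)$, and we take $\mu=\eta\max\{g(uz),\rho\}$.

By~\eqref{eq:params}, all these values of $\mu$ are at least $\ell$. Each count is determined within the closed neighborhood of a node of $U\cup V$, and each node has $O(\Delta s)=O(\Delta^2)$ counts. So Observation~\ref{obs:local} applies.
\end{proof}

\subsubsection{Step 3. Choose the hosts.}

For a base $uv$ of the batch and a color $c$, let the page $(uv,c)$ consist of the triangles $uvw$ in which $w$ is a target of color $c$. A candidate $z$ of $uv$ is \emph{eligible} for this page if $h(z)=c$ and $vz$ is open.

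\begin{lemma}[host assignment]\label{lem:hosts}
Each page $(uv,c)$ can pick a side $uz$ with $z$ eligible, so that no side is picked more than $24q$ times.
\end{lemma}
\begin{proof}
Let each page spread one unit of weight evenly over the sides $uz$ with $z$ eligible. By (c), each of them gets at most $2/\ell$.

Fix a side $uz$ that gets some weight. Then $t(uz)<2m$ by~\eqref{eq:level}. The only pages that give it weight are pages $(uv,h(z))$ for which $uvz$ is open. By (d), its total weight is at most $12\rho\cdot2/\ell=24q$.

Consequently, any $N$ pages have together at least $N/(24q)$ sides to choose from. Apply Hall's theorem with $24q$ copies of each side.
\end{proof}

If a page picks $uz$, then $z$ hosts the page. For each of its triangles $uvw$, we route $uv$ and $uw$ along $uz$. The side $uz$ carries at most $24q$ bases. Every side $uw$ that it carries has $w\in P(u)$ and $h(w)=h(z)$, so by (a) there are at most $12q$ of these. This step therefore costs congestion $36q$.

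\subsubsection{Step 4. Deliver the sides between $V$ and $W$.}

\begin{lemma}[detours]\label{lem:detours}
The sides $vw$ can be routed to the hosts that need them with congestion $O(q)$ if $s\ge q$, and with congestion $O(q+s\ell)$ if $s<q$.
\end{lemma}
\begin{proof}
A host $z$ needs $vw$ only if $vz$ is open and $h(w)=h(z)$. So it suffices to send, for every open side $vz$, all sides $vw$ with $h(w)=h(z)$ from $v$ to $z$. By (b), there are at most $6q^2/s$ of them. If $s\ge q$, we send them along $vz$.

Otherwise, split them into $\rho$ packets of at most $6q^2/(s\rho)+1$ sides each, and give one packet to each relay of $vz$. The packet of the relay $uvz$ first moves from $v$ to $u$. How it continues depends on $g(uz)$.
\begin{itemize}
\item If $g(uz)\le\rho$, it moves along $uz$.
\item If $g(uz)>\rho$, then by (f) node $u$ holds at most $6\eta g(uz)$ packets for $z$, and $uz$ lies in at least $\eta g(uz)/2$ exits. Assign at most $12$ of the packets to each such exit $uv'z$, and send them from $u$ through $v'$ to $z$.
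\end{itemize}
We count packets using (e) and (f). A base carries at most $12\eta\theta$ packets on their first hop and at most $144\eta\theta$ on their second hop. A side $uz$ carries at most $6\eta\rho$ packets, and a side $v'z$ carries at most $72\eta\rho$. Since $\rho\le\theta$, every edge carries $O(\eta\theta)=O(s\ell)$ packets. The congestion is therefore
\[
O(s\ell)\cdot\Bigl(\frac{6q^2}{s\rho}+1\Bigr)=O(q+s\ell).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chained}]
It remains to add up the costs for $U\to V\to W$. A stage has $O(\log q)$ batches, and their values of $s$ are distinct powers of two. Steps 3 and 4 of one stage thus cost
\[
O(q\log q)+\sum_{s=2^i<q}O(s\ell)=O(q\ell).
\]
There are $O(\log q)$ stages, and Step 1 costs $\rho$ in total. After the last stage, each base lies in at most $\rho$ remaining triangles, which we charge to it. The congestion is $O(q\ell\log q)=O(\sqrt d\log^2\Delta)$. The round bounds follow from Lemma~\ref{lem:execute}.
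\end{proof}

\subsection{Bounded Arboricity}

\begin{corollary}\label{cor:arb}
Every graph of arboricity $\alpha$ and maximum degree $\Delta$ has a schedule of congestion $O(\sqrt\alpha\log^2\Delta)$ for all its triangles. In particular, if the three masks are $d$-degenerate bipartite graphs, multiplication takes $O(\sqrt d\log^2\Delta)$ rounds in the supported CONGEST model.
\end{corollary}
\begin{proof}
Orient the graph acyclically with out-degree at most $2\alpha$. Take three copies $U,V,W$ of its node set. For each arc from $x$ to $y$, add the edges $x_Uy_V$, $x_Vy_W$, and $x_Uy_W$. The new graph has maximum degree at most $2\Delta$ and satisfies $U\to V\to W$ with $d=2\alpha$. Since the orientation is acyclic, its triangles correspond bijectively to the original triangles. Apply Theorem~\ref{thm:chained} and identify the three copies of each node. This multiplies the congestion by at most three.
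\end{proof}

\section{Computing the Schedule without Support}\label{sec:setup}

In this section a node initially knows only $n$, $d$, which sparsity assumption holds, and the identifiers and parts of itself and its neighbors.

\begin{theorem}\label{thm:setup}
Suppose that $G$ satisfies two chained conditions or has arboricity at most $d$. There is a randomized $O(d\log^2n)$-round CONGEST algorithm that, with high probability, computes a schedule of congestion $O(\sqrt d\log^2n)$. Each node learns the triangles that it hosts and how to forward along the routes that visit it. Hence $r$ instances of multiplication or labeled listing on $G$ take $O((d+r\sqrt d)\log^2n)$ rounds.
\end{theorem}
\begin{proof}
For arboricity $d$, an acyclic orientation of out-degree $O(d)$ can be computed in $O(\log n)$ rounds~\cite{BE}, and we simulate the graph from Corollary~\ref{cor:arb}. So assume two chained conditions. We follow Section~\ref{sec:chained} with an upper bound $O(n)$ in place of $\Delta$. Then $\ell=\Theta(\log n)$, and by a union bound all random choices succeed with high probability.

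First, each $u$ sends the list of its neighbors in $V$ to its neighbors in $W$. After $O(d)$ rounds, every apex knows its triangles. Next, every triangle has two edges that lie in at most $d$ triangles each: both sides if $V\to U$, and $uv$ and $uw$ if $V\to W$. So in $O(d)$ rounds, every triangle can share $O(1)$ words among its three nodes. In this way all nodes learn their triangles, and they keep track of which ones remain and which ones are charged.

In Section~\ref{sec:onemask}, the apexes announce their colors. Each $u$ first processes its pages using only its own sides, and shares the outcome within each triangle. Then each $v$ processes its unserved pages using its own sides. A triangle that remains has two full sides, so the analysis is unchanged.

In Section~\ref{sec:path}, the endpoints of an edge $e$ know $t(e)$. Each $v$ selects the relays of its sides, tosses the coins for these sides and relays, and shares the results within each triangle. The candidates, the levels, the assignment of Lemma~\ref{lem:hosts}, and the assignment of packets to exits then form a separate problem for each $u$, which $u$ solves locally.

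In both cases, a page has $O(q)$ triangles and a side is picked by $O(q)$ pages. So the hosts can be told their triangles along the picked sides in $O(q^2)=O(d)$ rounds. The routes are installed by sending the names of the edges and of their destinations along them once. There are $O(\log^2n)$ stages and batches in total, which gives the bound.
\end{proof}

\section{Lower Bounds}

A multiplication algorithm is \emph{classical} if it obeys two rules. Each message consists of $O(1)$ values, each of which is an input entry or a partial sum of one output entry. Each output is obtained by adding its products $A_{ij}B_{jk}$, each formed at a node that holds both factors.

\begin{theorem}\label{thm:lower}
Let $d$ be sufficiently large. The following bounds hold in the supported CONGEST model, for classical multiplication algorithms and for all labeled listing algorithms that succeed with probability at least $2/3$.
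\begin{enumerate}
\item[(i)] For some $n$, there are masks that satisfy all six conditions and require $\Omega(\sqrt d)$ rounds.
\item[(ii)] Fix a set of conditions of which no two are chained. For some $n$, there are masks that satisfy these conditions, have $\Delta\le d^{O(\log d)}$, and require $\Omega(d)$ rounds.
\end{enumerate}
\end{theorem}

The bound on $\Delta$ in (ii) shows that factors polynomial in $\log\Delta$ do not help.

\subsection{Overview}

A fast algorithm covers the triangles by small sets of edges, one set per node. This reduction is standard; see \cite{BDKS} for classical algorithms and \cite{ILG,PRS} for listing. We apply it to graphs in which each edge lies in many triangles, although small sets of edges contain few triangles. Such graphs come from Euclidean buildings and from graphs of large girth.

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{lemma}[covers]\label{lem:cover}
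Suppose that $G$ has no isolated nodes, $n\ge3$, and an algorithm as in Theorem~\ref{thm:lower} takes $R\ge1$ rounds. Then there are edge sets $F_x$, one for each node $x$, such that $|F_x|=O(R\deg x)$ and every triangle is contained in some $F_x$.
\end{lemma}
\begin{proof}
For a classical algorithm, let $F_x$ consist of the edges of those triangles whose product is formed at $x$ and used in the output. For each such edge that is not incident to $x$, node $x$ has to receive an input entry or send a partial sum. This gives the bound.

For listing, fix the random bits so that the algorithm is correct on at least $2/3$ of all labelings. Let $\beta=\lceil\log_2n\rceil$. The output of $x$ is determined by its view, that is, its incident labels and received messages. There are at most $2^{\beta cR\deg x}$ views, for some integer constant $c$. An output that specifies at least $cR\deg x+2$ labels agrees with at most a $2^{-\beta(cR\deg x+2)}$ fraction of the labelings.

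So a fixed node produces a correct output of this size on at most an $n^{-2}$ fraction of the labelings. As $3n\cdot n^{-2}<2/3$ for $n\ge5$, there is a labeling on which the algorithm is correct and every node specifies $O(R\deg x)$ labels. Let $F_x$ be the corresponding edges. For $n<5$ the claim is trivial.
\end{proof}

\begin{lemma}[locally sparse graphs]\label{lem:building}
For every prime $p$ and integer $M\ge1$ there are finite tripartite graphs $G_1$ and $G_2$ with the following properties.
\begin{itemize}
\item In both graphs, every edge lies in $p+1$ triangles, and every set $F$ of at most $M$ edges contains at most $|F|$ triangles.
\item In $G_1$, every node has $p^2+p+1$ neighbors in each of the other two parts.
\item In $G_2$, the degrees are $O(p^3)$, and every node of $U$ has $p+1$ neighbors in each of $V$ and $W$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\cB$ be the Bruhat--Tits building of $\mathrm{SL}_3(\mathbb{Q}_p)$ for $G_1$, and of $\mathrm{Sp}_4(\mathbb{Q}_p)$ for $G_2$. We use the following facts~\cite{AB,Tits}.
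\begin{itemize}
\item $\cB$ is a contractible two-dimensional simplicial complex. Its $2$-simplices are exactly the triangles of its graph, and every edge lies in $p+1$ of them.
\item Its vertices have three types, and adjacent vertices have different types. The group preserves types, has compact open vertex stabilizers, and is transitive on triangles.
\item For $\mathrm{SL}_3$, every vertex link is the incidence graph of a projective plane of order $p$. For $\mathrm{Sp}_4$, the links of one type are $K_{p+1,p+1}$, and the others are incidence graphs of generalized quadrangles of order $(p,p)$.
\end{itemize}
The group has a discrete cocompact subgroup $\Lambda$~\cite{BH}. It is finitely generated and linear, and hence residually finite by Malcev's theorem. Choose representatives of its finitely many vertex orbits. Only finitely many nontrivial elements of $\Lambda$ move some representative by at most $2M+3$. Let $\Gamma$ be a normal subgroup of finite index that contains none of them. By normality, every nontrivial element of $\Gamma$ moves every vertex by more than $2M+3$.

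The quotient of the graph of $\cB$ by $\Gamma$ is finite and tripartite, and each of its induced balls of radius $M$ is isomorphic to one in $\cB$. This gives the claims about degrees and about triangles per edge.

Each connected component of $F$ lies in such a ball, so we may view it inside $\cB$. Since $\cB$ is contractible and two-dimensional, it has no nonzero $2$-cycles. The boundaries of the triangles of the component are therefore linearly independent vectors in the space spanned by its edges. So it has at most as many triangles as edges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set $M=d^5$. We may assume that the algorithm takes $R$ rounds with $1\le R\le d$.

On $G_1$ or $G_2$ with $p\le d$, Lemma~\ref{lem:cover} gives sets of size $O(d^4)$, which is at most $M$ for large $d$. If the graph has edge set $E$, then counting its triangles gives
\[
\frac{(p+1)|E|}{3}\le\sum_x|F_x|=O(R|E|).
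\]
Hence $R=\Omega(p)$. For (i), use $G_1$ with the largest prime $p$ such that $p^2+p+1\le d$. By Bertrand's postulate, $p=\Omega(\sqrt d)$.

In (ii), no part has both an incoming and an outgoing arrow. After naming the parts suitably, the conditions are therefore contained in $\{U\to V,\ U\to W\}$ or in $\{U\to W,\ V\to W\}$. In the first case, use $G_2$ with the largest prime $p<d$.

In the second case, let $H$ be a $d^2$-regular bipartite graph on $U\cup V$ with girth greater than $2\lceil\log_2M\rceil$. Such a graph exists with $N=d^{O(\log d)}$ nodes: Erd\H{o}s and Sachs~\cite{ES} give $\delta$-regular graphs of girth at least $\gamma$ on $\delta^{O(\gamma)}$ nodes, and we take the bipartite double cover. Add a set $W$ of $d$ nodes, each adjacent to all nodes of $H$. Then $U\to W$ and $V\to W$ hold, and there are $Nd^3/2$ triangles.

By the girth bound, a subgraph of $H$ of minimum degree at least three has more than $M$ edges. So any set of at most $M$ edges of $H$ can be oriented with out-degree at most two. Now let $F$ be any set of at most $M$ edges of $G$, and orient its bases in this way. A triangle in $F$ is determined by the side from its apex to the tail of its base, together with one of at most two choices for the base. Thus $F$ contains at most $2|F|$ triangles.

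A node $x$ of $H$ has $|F_x|=O(Rd^2)\le M$, so these nodes together cover $O(RNd^2)$ triangles. A node $x\in W$ has $|F_x|=O(RN)$, and each base lies in $d$ triangles, so the $d$ nodes of $W$ also cover $O(RNd^2)$ triangles. Hence $Nd^3/2=O(RNd^2)$, and $R=\Omega(d)$.
\end{proof}

\section*{AI Methodology}
This manuscript, including its algorithms and proofs, was produced by an AI model. The proofs have not been machine-checked.

\begin{thebibliography}{99}
\small

\bibitem{AB} P.~Abramenko and K.~S. Brown. \emph{Buildings: Theory and Applications}. Springer, 2008.

\bibitem{AS} N.~Alon and J.~H. Spencer. \emph{The Probabilistic Method}. Wiley, 4th edition, 2016.

\bibitem{BDKS} G.~Ballard, A.~Druinsky, N.~Knight, and O.~Schwartz. Hypergraph partitioning for sparse matrix-matrix multiplication. \emph{ACM Trans. Parallel Comput.}, 3(3), 2016.

\bibitem{BE} L.~Barenboim and M.~Elkin. Sublogarithmic distributed MIS algorithm for sparse graphs using Nash-Williams decomposition. \emph{Distributed Computing}, 22:363--379, 2010.

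\bibitem{BH} A.~Borel and G.~Harder. Existence of discrete cocompact subgroups of reductive groups over local fields. \emph{J. Reine Angew. Math.}, 298:53--64, 1978.

\bibitem{CPSZ} Y.-J. Chang, S.~Pettie, T.~Saranurak, and H.~Zhang. Near-optimal distributed triangle enumeration via expander decompositions. \emph{J. ACM}, 68(3), 2021.

\bibitem{ES} P.~Erd\H{o}s and H.~Sachs. Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl. \emph{Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe}, 12:251--257, 1963.

\bibitem{FKRS} K.-T. Foerster, J.~H. Korhonen, J.~Rybicki, and S.~Schmid. Does preprocessing help under congestion? In \emph{Proc. PODC}, 2019.

\bibitem{GHKSS} C.~Gupta, J.~Hirvonen, J.~H. Korhonen, J.~Studen\'y, and J.~Suomela. Sparse matrix multiplication in the low-bandwidth model. In \emph{Proc. SPAA}, pages 435--444, 2022.

\bibitem{GKSSV} C.~Gupta, J.~H. Korhonen, J.~Studen\'y, J.~Suomela, and H.~Vahidi. Low-bandwidth matrix multiplication: Faster algorithms and more general forms of sparsity. In \emph{Proc. SIROCCO}, pages 333--349, 2025.

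\bibitem{GSV} C.~Gupta, J.~Suomela, and H.~Vahidi. Sparse matrix multiplication exponent 1.5 in the low-bandwidth model. arXiv:2611.15201, 2026.

\bibitem{HPZZ} D.~Huang, S.~Pettie, Y.~Zhang, and Z.~Zhang. The communication complexity of set intersection and multiple equality testing. In \emph{Proc. SODA}, 2020. arXiv:1908.11825.

\bibitem{ILG} T.~Izumi and F.~Le~Gall. Triangle finding and listing in CONGEST networks. In \emph{Proc. PODC}, 2017. arXiv:1705.09061.

\bibitem{MU} M.~Mitzenmacher and E.~Upfal. \emph{Probability and Computing}. Cambridge University Press, 2nd edition, 2017.

\bibitem{PRS} G.~Pandurangan, P.~Robinson, and M.~Scquizzato. On the distributed complexity of large-scale graph computations. In \emph{Proc. SPAA}, 2018. arXiv:1602.08481.

\bibitem{SS} S.~Schmid and J.~Suomela. Exploiting locality in distributed SDN control. In \emph{Proc. HotSDN}, 2013.

\bibitem{Tits} J.~Tits. Reductive groups over local fields. In \emph{Automorphic Forms, Representations and $L$-functions}, Proc. Sympos. Pure Math. 33, Part 1, pages 29--69, 1979.

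\bibitem{Valiant} L.~G. Valiant. A scheme for fast parallel communication. \emph{SIAM J. Comput.}, 11(2):350--361, 1982.

\end{thebibliography}

\end{document}
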